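\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\bN}{{\bm{N}}}
\newcommand{\bX}{{\bm{X}}}
\newcommand{\bY}{{\bm{Y}}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title[Optimal mean estimation for exchangeable arrays]{Optimal mean estimation for high-dimensional exchangeable arrays with heavy tails and corrupted units}
\author{Claude}
\date{Autonomous unpublished manuscript}

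\begin{abstract}
We ask how accurately the mean of a high-dimensional separately or jointly exchangeable array can be estimated when the entries have only two moments and some units are corrupted, along with every cell they touch.
We refine the Hoeffding decomposition according to the connected components of the latent variables. This yields the minimax rate up to constants, for any number of indices, in both the maximum and the Euclidean norm.
In the maximum norm, a term with standard deviation $\sigma$, $v$ indices and $c$ connected components costs $\sigma t^{c/2}n^{-v/2}$. Here $n$ is the number of units per index and $t=m+\log(p/\alpha)$, with $m$ corrupted units, dimension $p$ and failure probability $\alpha$. The median of means pays $t^{v/2}$ in place of $t^{c/2}$.
The optimal estimator does not use the variances, and is built from continuous reweighting rules and Brouwer's fixed point theorem.
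For two-way and dyadic arrays, the optimal rate in the maximum norm is attained in polynomial time.
We apply the results to subgraph densities of sparse networks and to dyadic density estimation.
\end{abstract}

\maketitle

\section{Introduction}

Data indexed by several sets of units, such as exporters and importers or markets and products, are commonly modeled as exchangeable arrays. \citet{CKS}, henceforth CKS, developed inference for the mean of such an array when each cell is a vector whose dimension $p$ may far exceed the number $n$ of units. Two maximal inequalities are central to their analysis. One bounds a Hoeffding component with $k$ indices at the rate $n^{-k/2}(\log p)^{k/2}$. The other bounds a different kind of component of order $k$ at the rate $n^{-k/2}(\log p)^{1/2}$. Both concern the sample mean, and both involve moments of the largest coordinate of a cell.

What decides the power of $\log p$ that a component costs, if we are free to choose the estimator? For independent observations, the theory of sub-Gaussian mean estimators gives a complete answer. A finite variance suffices for an error of order $\sigma\sqrt{t/n}$ in every coordinate, where
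\[
t=m+\log(p/\alpha)
\]
accounts at once for the dimension, the failure probability $\alpha$ and the number $m$ of corrupted observations. Corruption is a particular concern for arrays, because one country that misreports its trade contaminates the average of each of its partners.

This paper answers the question for exchangeable arrays with any number $K$ of indices and finite second moments. Each latent variable of such an array is attached to a subset of the indices. A term in the orthogonal expansion of a cell therefore defines a hypergraph on the indices. We group the terms by the family $\pi$ of connected components of this hypergraph. Let $v(\pi)$ be the number of indices involved, $c(\pi)$ the number of components, and $\sigma_\pi$ a bound on the standard deviation of each coordinate of the term. We show that, for all $t$ up to a fixed fraction of $n$, the minimax error in the maximum norm is of order
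\begin{equation}\label{eq:intro}
\sum_{\pi}\sigma_\pi\,\frac{t^{c(\pi)/2}}{n^{v(\pi)/2}} .
\end{equation}
Thus the number of indices determines the variance, while the number of connected components determines the cost of dimension, confidence and corruption. The two exponents of CKS are the extreme cases $c=v$ and $c=1$. We also find the minimax rate in the Euclidean norm. In both norms the upper and lower bounds match up to constants that depend only on $K$.

The main difficulty is that the units to be discounted in one index depend on the units discounted in the others. For a single hypergraph, the indices can be treated one after another along a spanning forest. Different hypergraphs require incompatible orders, however, and only the sum of the terms is observed. We give each hypergraph its own continuous rule for discounting units, and use Brouwer's theorem to find weights that obey all the rules at once. A variational inequality shows that the rules demand little, uniformly over the weights.

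We give two applications. The first is to subgraph densities in sparse networks with corrupted nodes, where the exponent $v-c$ becomes the size of a spanning forest. The second is to the dyadic kernel density estimation problem considered by CKS.

\subsection{Relation to the literature}
For independent data, sub-Gaussian mean estimators are studied by \citet{Catoni}, \citet{DLLO} and \citet{LM19}, and their resistance to corruption by \citet{LM21} and \citet{DL}. Our Theorem \ref{thm:upper} reduces to the bound in the last two papers when $K=1$.

The closest results for dependent sums concern $U$-statistics. \citet{JL} use a median of means to obtain the rate $(t/n)^{k/2}$ for a kernel whose first nonzero Hoeffding component has order $k$. \citet{LSC} allow outliers and several samples, and \citet{MW} treat matrix-valued kernels. In a $U$-statistic each latent variable belongs to one index, so that $c=v$. For a general array the median of means loses a power of $t$; see Remark \ref{rem:mom}. Maximal inequalities for the sample mean have been developed further by \citet{Chiang} and \citet{CC}.

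\citet{AJKSZ} study the edge density of an Erd\H{o}s--R\'enyi graph with corrupted nodes, and \citet{CDHS,CDHT} give extensions and improvements. In the Erd\H{o}s--R\'enyi model, light tails permit a better dependence on $m$ than is possible under two moments. Corruption in one index only is the untrusted batch model of \citet{QV}; see also \citet{ABLY}. \citet[Section 3.4.2]{Maleki} name the contamination of modes of a tensor as an open direction. We are not aware of earlier work that determines the optimal rate for general exchangeable arrays.

Several ideas are borrowed. Orthogonal decompositions indexed by graphs are due to \citet{JN}, in whose limit theorems the number of connected components is the degree of the limiting Gaussian chaos. Formula (\ref{eq:intro}) says that the tail behavior of such a chaos can be achieved in finite samples under two moments. Gaussian perturbations in variational bounds are used by \citet{CG} and, for tensors, by \citet{Zh}. The lower bounds use products of the two-point distributions in \citet{DLLO}. The algorithm of Section \ref{sec:two} adapts the spectral filter of \citet{AJKSZ}, and its analysis uses a duality argument from \citet{DL} and \citet{HLZ}.

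\subsection{Notations and organization}
We write $[n]=\{1,\dots,n\}$. The Euclidean, maximum and operator norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\op}$. Inequalities between vectors are coordinatewise. For $\bi=(i_1,\dots,i_K)$ and $J\subset[K]$, let $\bi_J=(i_k)_{k\in J}$. We call the $K$ indices \emph{modes}, their values \emph{units}, and a product of $K$ sets of units a \emph{box}. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $K$.

Sections \ref{sec:SE} and \ref{sec:JE} treat separately and jointly exchangeable arrays, and Section \ref{sec:app} contains the applications. The proofs are in the Appendix.

\section{Separately exchangeable arrays}\label{sec:SE}

Let $[\bN]=\prod_{k=1}^K[N_k]$ and $n=\min_kN_k$. Like CKS, we use the Aldous--Hoover--Kallenberg representation \citep{Kallenberg} and condition on the latent variable shared by all cells. The array is then
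\begin{equation}\label{eq:model}
\bX_\bi=\mathfrak g\big((U_{J,\bi_J})_{\varnothing\ne J\subset[K]}\big)\in\R^p,\qquad \bi\in[\bN],
\end{equation}
where the $U_{J,\bi_J}$ are i.i.d.\ uniform on $[0,1]$. We assume only that $\E\|\bX_\bi\|^2<\infty$, and we wish to estimate $\theta=\E[\bX_\bi]$.

\begin{definition}[Corrupted units]
An array $\bY$ is an $m$-corruption of $\bX$ if there are sets $B_k\subset[N_k]$ with $|B_k|\le m$ such that $\bY_\bi=\bX_\bi$ whenever $i_k\notin B_k$ for all $k$. The sets and the other entries of $\bY$ may depend on all the latent variables.
\end{definition}

We observe an $m$-corruption $\bY$, where the bound $m\ge0$ is known. The case $m=0$ is that of uncorrupted data.

A \emph{hypergraph} is a nonempty family $H$ of nonempty subsets of $[K]$, called edges. Singletons are allowed, and the vertex set of $H$ is the union of its edges. The classical Hoeffding decomposition of $\mathfrak g$ in its $2^K-1$ independent arguments reads
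\begin{equation}\label{eq:ES}
\bX_\bi=\theta+\sum_H\bX^H_\bi,\qquad \bX_\bi^H=\mathfrak g_H\big((U_{J,\bi_J})_{J\in H}\big),
\end{equation}
where $\mathfrak g_H$ integrates to zero in each of its arguments.

Let $\pi(H)$ be the family of vertex sets of the connected components of $H$. It is a nonempty family of disjoint nonempty subsets of $[K]$, and sums over $\pi$ range over all such families. Define
\[
\bX^\pi_\bi=\sum_{H:\,\pi(H)=\pi}\bX^H_\bi,\qquad c(\pi)=|\pi|,\qquad v(\pi)=\sum_{J\in\pi}|J|,\qquad N_\pi=\prod_{J\in\pi}\prod_{k\in J}N_k .
\]
Let $\Sigma_H$ and $\Sigma_\pi$ be the covariance matrices of $\bX_\bi^H$ and $\bX_\bi^\pi$. We write $c(H)$ and $v(H)$ for $c(\pi(H))$ and $v(\pi(H))$.

\begin{lemma}[Decomposition by connected components]\label{lem:dec}
We have $\bX_\bi=\theta+\sum_\pi\bX_\bi^\pi$ and $\Sigma_\pi=\sum_{\pi(H)=\pi}\Sigma_H$. The average of $\bX^H$ over a box with sides $b_1,\dots,b_K$ has covariance $\Sigma_H/\prod_kb_k$, where the product is over the vertices of $H$. The sample mean of $\bX$ has covariance $\sum_\pi\Sigma_\pi/N_\pi$.
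\end{lemma}

The component that Lemma 1 of CKS attaches to a set of modes is the sum of the $\bX^\pi$ over the partitions $\pi$ of that set. These terms are indistinguishable as far as the variance of the sample mean is concerned.

\begin{example}[Two-way arrays]\label{ex:two}
For $K=2$ there are four terms. The row and column effects, $\pi=\{\{1\}\}$ and $\pi=\{\{2\}\}$, have $v=c=1$. The interaction of the row and column variables, $\pi=\{\{1\},\{2\}\}$, has $v=c=2$. The residual of a cell given its row and column variables, $\pi=\{\{1,2\}\}$, has $v=2$ and $c=1$. When $N_1=N_2=n$, the rate (\ref{eq:intro}) is, in the obvious notation,
\[
(\sigma_1+\sigma_2)\sqrt{\frac tn}+\sigma_{1|2}\,\frac tn+\sigma_{12}\,\frac{\sqrt t}{n}.
\]
\end{example}

\subsection{The estimator}\label{sec:est}
We first define a location functional for a scalar array $x=(x_\bi)_{\bi\in[M]^K}$. Let
\[
\Delta=\Big\{y\in[0,\infty)^{K\times M}:\ \sum_{k,i}y_{k,i}\le M/2\Big\}.
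\]
A point $y\in\Delta$ gives unit $i$ of mode $k$ the weight $w_{k,i}=\exp(-y_{k,i}^2)$, and defines the weighted mean
\[
\overline x(y)=\frac{\sum_\bi w_{1,i_1}\cdots w_{K,i_K}\,x_\bi}{\prod_k\sum_iw_{k,i}} .
\]
A \emph{rule} is a continuous map $\varphi:\Delta\to\frac12\Delta$, and $y\in\Delta$ \emph{obeys} $\varphi$ if $y\ge\varphi(y)$. A rule inspects the weights and demands that certain units be discounted, using at most half of the budget. Any two rules can be obeyed at once, because their sum has a fixed point. Define
\begin{equation}\label{eq:Psi}
\Psi(x)=\inf_{\text{rules }\varphi}\ \sup_{y\text{ obeys }\varphi}\ \overline x(y).
\end{equation}
Each weighted mean is $1$-Lipschitz in $x$ for the maximum norm, and hence so is $\Psi$.

Now let $t\le n/3$ be a positive integer. In mode $k$, form $3t$ disjoint blocks of $\lfloor N_k/(3t)\rfloor$ units. Let $\overline\bY$ be the array of block averages, indexed by $[3t]^K$. Call a box in $[3t]^K$ \emph{large} if each side has $2t$ elements, and a \emph{cube} if each side has $t$ elements. For a cube $S$, we regard the restriction $\overline\bY_S$ as an array on $[t]^K$. Choose $(\hat\theta,\hat G)$ measurably to minimize
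\begin{equation}\label{eq:D}
D(\vartheta,G)=\max_{\text{cubes }S\subset G}\ \sup_{\|a\|=1}\big|\Psi(a^T\overline\bY_S)-a^T\vartheta\big|
\end{equation}
over $\vartheta\in\R^p$ and large boxes $G$. The only tuning parameter is $t$.

\subsection{Minimax rates for separately exchangeable arrays}

\begin{theorem}[Deviation bound]\label{thm:upper}
Let $\alpha\in(0,1)$, and suppose that $t=\lceil m+\log(1/\alpha)\rceil\le n/3$. With probability at least $1-\alpha$, simultaneously for all $m$-corruptions,
\begin{equation}\label{eq:upper}
\|\hat\theta-\theta\|^2\lesssim\sum_\pi\frac{t^{c(\pi)-1}}{N_\pi}\big(\tr\Sigma_\pi+t\|\Sigma_\pi\|_{\op}\big).
\end{equation}
\end{theorem}

Applying the theorem to each coordinate with failure probability $\alpha/p$ gives the following.

\begin{corollary}[Simultaneous bound for the coordinates]\label{cor:max}
Suppose that $t=\lceil m+\log(p/\alpha)\rceil\le n/3$, and let $\check\theta_j$ be the above estimator computed from the $j$-th coordinate alone. With probability at least $1-\alpha$,
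\begin{equation}\label{eq:max}
|\check\theta_j-\theta_j|^2\lesssim\sum_\pi\frac{t^{c(\pi)}}{N_\pi}(\Sigma_\pi)_{jj}\qquad\text{for all }j\in[p].
\end{equation}
\end{corollary}

Every term of these bounds is necessary. Fix numbers $\sigma_\pi\ge0$, some of which may be zero. Let $\mathcal P_2$ be the class of arrays (\ref{eq:model}) with $\|\Sigma_\pi\|_{\op}\le\sigma_\pi^2$ for all $\pi$. Let $\mathcal P_\infty$ be the class with $\max_j(\Sigma_\pi)_{jj}\le\sigma_\pi^2$ for all $\pi$. Define $r_2$ as the infimum of the $r$ for which some possibly randomized estimator $\tilde\theta$ satisfies $\Prob(\|\tilde\theta-\theta\|>r)\le\alpha$ for every array in $\mathcal P_2$ and every $m$-corruption. Define $r_\infty$ in the same way, using $\|\cdot\|_\infty$ and $\mathcal P_\infty$.

\begin{theorem}[Minimax rates]\label{thm:minimax}
Let $0<\alpha\le1/10$.
\begin{enumerate}
\item[(i)] If $t=\lceil m+\log(1/\alpha)\rceil\le n/3$, then $\displaystyle r_2^2\asymp(p+t)\sum_\pi\frac{\sigma_\pi^2\,t^{c(\pi)-1}}{N_\pi}$.
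\item[(ii)] If $t=\lceil m+\log(p/\alpha)\rceil\le n/3$, then $\displaystyle r_\infty^2\asymp\sum_\pi\frac{\sigma_\pi^2\,t^{c(\pi)}}{N_\pi}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Corruption and dimension]
For independent observations, corruption adds to the squared Euclidean error a term $\sigma^2m/n$ that is free of the dimension. By part (i), the cost of corruption is free of the dimension exactly for the connected terms. When $c(\pi)\ge2$, corruption multiplies the sampling error $\sigma_\pi^2p/N_\pi$ by $m^{c(\pi)-1}$.
\end{remark}

\begin{remark}[Comparison with CKS]
A component of order $k$ in Appendix B of CKS consists of terms with $c\le v=k$. The term of order $k\ge2$ that their Appendix D bounds with the factor $(\log p)^{1/2}$ consists of hypergraphs whose largest edge has $k$ elements. For these, $v-c\ge k-1$, and so $t^c/n^v\le t/n^k$. Hence (\ref{eq:max}) recovers both of their exponents, and it uses only the variances of single coordinates. It concerns a different estimator, and it does not give a distributional approximation.
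\end{remark}

\begin{remark}[Median of means]\label{rem:mom}
With $t$ blocks per mode, a block average of a scalar array has variance of order $\sum_\pi\sigma_\pi^2t^{v(\pi)}/N_\pi$. This is the squared error guaranteed by the median of means, and the loss is real. Take an $n\times n$ array of i.i.d.\ entries $(q-\xi_{ij})/\sqrt q$, where $\xi_{ij}$ is Bernoulli with mean $q=t^2/(10n^2)$. Each block average equals $\sqrt q$ with probability at least $9/10$. The median of the block averages therefore has error of order $t/n$ with probability at least $4/5$, while the optimal rate is $\sqrt t/n$.
\end{remark}

\begin{remark}[Why the weights must interact]\label{rem:star}
A standard approach to robustness is to show that the mean changes little when any small part of the sample is deleted \citep{SCV}. This does not give the right rate, even for bounded arrays. Let $K=4$, $N_k=n$ and $X_\bi=\epsilon_{i_1i_2}\epsilon'_{i_1i_3}\epsilon''_{i_1i_4}$, with independent random signs. Here $v=4$ and $c=1$, so for $m=\lfloor n/4\rfloor$ and fixed $\alpha$ Theorem \ref{thm:upper} gives the rate $n^{-3/2}$. In each of the last three modes, delete $m$ units whose sign against $i_1=1$ is negative. The slice $i_1=1$ then sums to $(m+O_P(\sqrt n))^3$, and the other slices together sum to $O_P(n^2)$. The mean of the remaining box is of order $1/n$. Discounting one unit of the first mode repairs this, but which unit it is depends on the deletions in the other modes.
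\end{remark}

\subsection{Computation for two-way arrays}\label{sec:two}
The functional (\ref{eq:Psi}) involves an infimum over functions, and we do not offer it as an algorithm. For $K=2$, the most common case in practice, the bound (\ref{eq:max}) can be attained in polynomial time.

Let $p=1$, and form the $Q\times Q$ matrix $\overline Y$ of block averages with $Q=2^{15}t$ blocks per mode. For a box $S$, define
\begin{equation}\label{eq:dual}
\lambda(S)=\min_{\vartheta\in\R}\|\overline Y_S-\vartheta\bm 1\bm 1^T\|_{\op}=\max\big\{\langle\Phi,\overline Y_S\rangle:\ \|\Phi\|_*\le1,\ \bm 1^T\Phi\bm 1=0\big\},
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm. Let $\vartheta_S$ be a minimizer. If $\lambda(S)>0$, take a singular value decomposition $\Phi=\sum_ls_lu_lv_l^T$ of a maximizer, and set
\[
q_1(i)=\sum_ls_lu_{l,i}^2,\qquad q_2(j)=\sum_ls_lv_{l,j}^2 .
\]
These are probability distributions on the rows and columns of $S$. Start from $S=[Q]^2$, and delete one row drawn from $q_1$ and one column drawn from $q_2$. Do this $Q/4$ times, stopping early if $\lambda(S)=0$. Return $\vartheta_S$ for the visited box with the smallest $\lambda(S)$.

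\begin{theorem}[Polynomial-time estimator]\label{thm:two}
Let $K=2$, $p=1$ and $t=\lceil m+\log(1/\alpha)\rceil\le2^{-15}n$. For any $m$-corruption that is independent of the random draws, this estimator satisfies (\ref{eq:upper}) with probability at least $1-\alpha$. For general $p$, running it on each coordinate with $\alpha/p$ in place of $\alpha$ gives (\ref{eq:max}), at the cost of $O(pt)$ semidefinite programs with matrices of side $O(t)$.
\end{theorem}

\section{Jointly exchangeable arrays}\label{sec:JE}

Suppose now that all the indices refer to the same $n$ units. Conditionally on the common latent variable, a jointly exchangeable array has the form
\begin{equation}\label{eq:JE}
\bX_\bi=\mathfrak g\big((U_{\{i_k:\,k\in J\}})_{\varnothing\ne J\subset[K]}\big),
\end{equation}
where $\bi$ ranges over the $K$-tuples of distinct elements of $[n]$, and the latent variables are i.i.d.\ uniform and indexed by sets of units. An $m$-corruption may alter every cell that contains one of $m$ chosen units.

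The arguments of $\mathfrak g$ in (\ref{eq:JE}) are independent. We can therefore define $\Sigma_\pi$, the classes $\mathcal P_2$ and $\mathcal P_\infty$, and the radii $r_2$ and $r_\infty$ as before. To estimate $\theta$, take $K$ disjoint groups of $\lfloor n/K\rfloor$ units. Keep the cells whose $k$-th index lies in the $k$-th group for every $k$, and apply the estimators of Section \ref{sec:SE}.

\begin{theorem}[Minimax rates for jointly exchangeable arrays]\label{thm:JE}
Theorems \ref{thm:upper}--\ref{thm:two} and Corollary \ref{cor:max} hold for the model (\ref{eq:JE}), with $N_\pi=n^{v(\pi)}$ and with $\lfloor n/K\rfloor$ in place of $n$ in the restrictions on $t$.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Subgraph densities in sparse networks}
Consider the undirected graph with adjacency matrix $A_{ij}=1\{U_{\{i,j\}}\le\rho f(U_i,U_j)\}$, where $f$ is symmetric and $0\le\rho f\le1$. Both $\rho$ and $f$ may depend on $n$. For a graph $F$ on $[K]$ with nonempty edge set $E$, the density
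\[
\theta_F=\E\prod_{\{k,l\}\in E}A_{kl}=\rho^{|E|}\,\E\prod_{\{k,l\}\in E}f(U_k,U_l)
\]
is a network moment of the kind studied by \citet{BCL}. It is the mean of the jointly exchangeable array $X_\bi=\prod_{\{k,l\}\in E}A_{i_ki_l}$. Rewiring the edges at $m$ nodes produces an $m$-corruption of this array.

Let $B=\E\prod_{\{k,l\}\in E}\max\{1,f(U_k,U_l)^2\}$. For $E'\subset E$, let $r(E')$ be the number of edges in a spanning forest of $E'$, with $r(\varnothing)=0$.

\begin{proposition}\label{prop:motif}
If $t=\lceil m+\log(1/\alpha)\rceil\le\lfloor n/K\rfloor/3$, then with probability at least $1-\alpha$,
\[
|\hat\theta-\theta_F|\lesssim\rho^{|E|}\sqrt{\frac{Bt}{n}}\ \max_{E'\subset E}\big(n^{r(E')}\rho^{|E'|}\big)^{-1/2}.
\]
\end{proposition}

The maximum equals one when $\rho\ge n^{-1/a(F)}$, where $a(F)=\max_{E'\ne\varnothing}|E'|/r(E')$ is the fractional arboricity of $F$. In that range, if $B$ and $\theta_F/\rho^{|E|}$ are of constant order, the relative error is $O(\sqrt{t/n})$, even when a constant fraction of the nodes is corrupted. For edges and trees the range includes bounded average degree. For triangles it is $\rho\ge n^{-2/3}$. We do not claim that this range is the best possible for estimators that use more than the array $X$.

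\subsection{Densities of flows in dyadic data}
Let $(D_{ij})$ be a real-valued array of the form (\ref{eq:JE}) with $K=2$. Suppose that, given $(U_1,U_2)$, the variable $D_{12}$ has a density bounded by $B$. Let $\kappa\in L^1(\R)\cap L^2(\R)$ be a kernel, $h>0$ a bandwidth, and $y_1,\dots,y_p$ design points. The smoothed density $f_h(y_\ell)$ is the mean of the array $X_{ij}^\ell=h^{-1}\kappa((y_\ell-D_{ij})/h)$.

\begin{proposition}\label{prop:density}
Suppose that the flows of $m$ units are corrupted and that $t=\lceil m+\log(p/\alpha)\rceil\le2^{-15}\lfloor n/2\rfloor$. With probability at least $1-\alpha$, the estimator of Section \ref{sec:two} satisfies
\[
\max_{\ell\le p}|\check f(y_\ell)-f_h(y_\ell)|\lesssim B\|\kappa\|_{L^1}\sqrt{\frac tn}+\|\kappa\|_{L^2}\sqrt{\frac{Bt}{n^2h}} .
\]
\end{proposition}

The bandwidth thus has no effect on the rate once $nh\ge1$. The guarantee for the median of means has $t/(n\sqrt h)$ in the second term, and requires $nh\ge t$ for the same conclusion.

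\section{Summary}

We have determined the minimax rates for estimating the mean of a high-dimensional exchangeable array under two moments and corruption of units. The cost of each term is governed by the number of connected components of its latent variables. One estimator attains the rates without knowledge of the variances, and for two-way arrays the rate in the maximum norm is attained in polynomial time. The results are theoretical. The constants produced by the proofs are very large, and we make no claim about running time outside the setting of Theorem \ref{thm:two}.

\appendix
\section*{Appendix}

\section{Deviation inequalities for separately exchangeable arrays}

In this section the array is indexed by $[M]^K$ and has the form (\ref{eq:ES}). The latent variables may take values in any measurable spaces, provided that they are independent and that the law of $U_{J,\bi_J}$ depends only on $J$. The main result is the following.

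\begin{theorem}\label{thm:core}
With probability at least $1-e^{-(3K+1)M}$,
\[
\sup_{\|a\|=1}\big|\Psi(a^T\bX)-a^T\theta\big|^2\lesssim\sum_HM^{c(H)-v(H)}\Big(\|\Sigma_H\|_{\op}+\frac{\tr\Sigma_H}{M}\Big).
\]
\end{theorem}

The proof uses two lemmas. The first shows that it suffices for a good rule to exist. The rule may depend on unobserved quantities.

\begin{lemma}\label{lem:brouwer}
If there is a rule $\varphi_0$ such that $|\overline x(y)-\vartheta|\le\delta$ for every $y$ that obeys $\varphi_0$, then $|\Psi(x)-\vartheta|\le\delta$.
\end{lemma}

\begin{proof}
Taking $\varphi=\varphi_0$ in (\ref{eq:Psi}) gives $\Psi(x)\le\vartheta+\delta$. For any rule $\varphi$, the sum $\varphi+\varphi_0$ is a continuous map of the compact convex set $\Delta$ into itself. By Brouwer's theorem it has a fixed point $y$. This point obeys both rules, so the supremum in (\ref{eq:Psi}) is at least $\overline x(y)\ge\vartheta-\delta$.
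\end{proof}

In the second lemma, $\mu(A)=\int A\,d\mu$, and $\KL$ denotes the Kullback--Leibler divergence.

\begin{lemma}\label{lem:var}
Let $A_1,\dots,A_M$ be i.i.d.\ random polynomials on $\R^d$ with integrable coefficients, each a sum of squares of polynomials of degree at most $K$. Let $V=\E[A_1]$, let $\nu$ be an absolutely continuous probability measure on $\R^d$, and let $s>0$. With probability at least $1-e^{-s}$, every nondegenerate Gaussian measure $\mu$ on $\R^d$ satisfies
\[
\sum_{i=1}^M\log\Big(1+\frac{\mu(A_i)}{\mu(V)}\Big)\lesssim M+s+\KL(\mu\,\|\,\nu),
\]
with the convention $0/0=0$.
\end{lemma}

\begin{proof}
If $V$ is the zero polynomial, then so is each $A_i$ almost surely, and there is nothing to prove. Otherwise $V>0$ almost everywhere. Put $W=\prod_i(1+A_i/V)$, so that $\E[W(z)]=2^M$ for almost every $z$. By Fubini's theorem and Markov's inequality, $\nu(W)\le2^Me^s$ with probability at least $1-e^{-s}$. On this event, the Donsker--Varadhan inequality $\mu(\log W)\le\KL(\mu\|\nu)+\log\nu(W)$ gives
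\begin{equation}\label{eq:DV}
\sum_i\mu\big(\log(1+A_i/V)\big)\le M+s+\KL(\mu\,\|\,\nu).
\end{equation}

A polynomial $f$ of degree at most $K$ satisfies $\|f\|_{L^4(\mu)}\le3^{K/2}\|f\|_{L^2(\mu)}$ by Gaussian hypercontractivity \citep[Chapter 5]{Janson}. The triangle inequality then gives $\|A_i\|_{L^2(\mu)}\le3^K\mu(A_i)$. Let $\beta=9^{-K}/8$. By the Paley--Zygmund and Markov inequalities,
\[
\mu\{A_i\ge\mu(A_i)/2\}\ge2\beta,\qquad \mu\{V>\mu(V)/\beta\}\le\beta .
\]
Therefore
\[
\mu\big(\log(1+A_i/V)\big)\ge\beta\log\Big(1+\frac\beta2\,\frac{\mu(A_i)}{\mu(V)}\Big)\ge\frac{\beta^2}{2}\log\Big(1+\frac{\mu(A_i)}{\mu(V)}\Big),
\]
where the last step uses concavity. Substituting this into (\ref{eq:DV}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:core}]
In Steps 1--3 we fix a hypergraph $H$.

\underline{Step 1} (an order adapted to $H$). Choose a root in each connected component of $H$, and regard each mode that is not a vertex of $H$ as a root too. There are $v(H)-c(H)$ modes that are not roots. Order the modes by decreasing distance from their root, two modes being adjacent if they share an edge. Then every mode that is not a root shares an edge with a later mode. In Steps 1--3 we relabel the modes so that this order is $1,\dots,K$.

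Let $\calF_k$ be generated by the $U_{J,\bi_J}$ with $J\subset[k]$, so that $\calF_0$ is trivial. For $z=(z_0,z_1,\dots,z_K)\in\R^p\times(\R^M)^K$, $k\in[K]$ and $i\in[M]$, define
\begin{align*}
T_{k,i}(z)&=M^{-(k-1)}\sum_{i_1,\dots,i_{k-1}}z_{1,i_1}\cdots z_{k-1,i_{k-1}}\;z_0^T\bX^H_{(i_1,\dots,i_{k-1},i,1,\dots,1)},\\
A_{k,i}(z)&=\E\big[T_{k,i}(z)^2\mid\calF_k\big],\qquad
V_k(z)=\E\Big[\Big(M^{-1}\sum_iz_{k,i}T_{k,i}(z)\Big)^2\ \Big|\ \calF_k\Big].
\end{align*}
Also let $V_0(z)=z_0^T\Sigma_Hz_0$. We record two facts.

(a) Each $A_{k,i}$ is a positive semidefinite quadratic form in monomials of degree $k$, and hence a sum of squares. It is a fixed function of the variables that generate $\calF_{k-1}$ and of the $U_{J,\bi_J}$ with $k\in J\subset[k]$ and $i_k=i$. Given $\calF_{k-1}$, the polynomials $A_{k,1},\dots,A_{k,M}$ are therefore i.i.d. Their conditional mean is $\E[T_{k,1}^2\mid\calF_{k-1}]=V_{k-1}$.

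(b) If $k$ is not a root, then $\E[T_{k,i}T_{k,i'}\mid\calF_k]=0$ for $i\ne i'$. To see this, take an edge $J\in H$ that contains $k$ and a later mode. The variables $U_{J,\bi_J}$ with $i_k=i$ enter neither $\calF_k$ nor $T_{k,i'}$. Each summand of $T_{k,i}$ contains exactly one of them, and integrates to zero in it.

\underline{Step 2} (a recursion). For a unit vector $a$ and $y\in\Delta$, let $\mu_{a,y}$ be the law of $z$ under which
\[
z_0\sim N(a,I_p/M),\qquad z_{k,i}\sim N(w_{k,i},w_{k,i}^2),
\]
all independently. We abbreviate $\mu=\mu_{a,y}$ and put
\[
R^H_{k,i}(a,y)=\mu(A_{k,i})/\mu(V_{k-1}).
\]
If $V_{k-1}$ is the zero polynomial, then almost surely so is $A_{k,i}$, and we set $R^H_{k,i}=0$. Otherwise the denominator is positive for all $(a,y)$. In both cases $R_{k,i}^H$ is continuous in $y$.

Let $\Gamma$ be the positive semidefinite matrix with entries $\Gamma_{ii'}=\mu(\E[T_{k,i}T_{k,i'}\mid\calF_k])$. Its diagonal entries are $\mu(A_{k,i})$. Since the $T_{k,i}$ do not involve $z_k$,
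\[
\mu(V_k)=M^{-2}\Big(\sum_{i,i'}w_{k,i}w_{k,i'}\Gamma_{ii'}+\sum_iw_{k,i}^2\Gamma_{ii}\Big).
\]
Suppose that, for some $L>0$,
\begin{equation}\label{eq:good}
w_{k,i}^2\,R^H_{k,i}(a,y)\le L\qquad\text{for all }k\text{ and }i.
\end{equation}
Then $|w_{k,i}w_{k,i'}\Gamma_{ii'}|\le L\mu(V_{k-1})$ for all $i,i'$, and so $\mu(V_k)\le2L\mu(V_{k-1})$. If $k$ is not a root, then $\Gamma$ is diagonal by (b), and this improves to $\mu(V_k)\le2L\mu(V_{k-1})/M$.

We have $\mu(V_0)=a^T\Sigma_Ha+\tr\Sigma_H/M$. Moreover, $V_K$ is the square of a form that is linear in each of the independent vectors $z_0,\dots,z_K$. Jensen's inequality and the recursion show that (\ref{eq:good}) implies
\begin{equation}\label{eq:oneH}
\begin{split}
\Big(M^{-K}\sum_\bi w_{1,i_1}\cdots w_{K,i_K}\,a^T\bX_\bi^H\Big)^2&\le\mu(V_K)\\
&\le(2L)^KM^{c(H)-v(H)}\Big(\|\Sigma_H\|_{\op}+\frac{\tr\Sigma_H}M\Big).
\end{split}
\end{equation}

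\underline{Step 3} (a uniform bound on the ratios). Let $\nu$ be the product measure under which $z_0\sim N(0,I_p/M)$ and each $z_{k,i}$ has the law
\[
\nu_1=\sum_{j\ge0}\frac{N(0,e^{-2j})}{(j+1)(j+2)} .
\]
For $w=e^{-u^2}$ with $u\ge0$, take $j=\lfloor u^2\rfloor$ and $r=we^j\in(e^{-1},1]$. Bounding $\nu_1$ below by its $j$-th term gives
\[
\KL\big(N(w,w^2)\,\|\,\nu_1\big)\le\log\frac1r+r^2-\frac12+\log\big(2(1+u^2)^2\big)\le3+2u ,
\]
since $\log(1+u^2)\le u$. Hence, for all unit vectors $a$ and all $y\in\Delta$,
\[
\KL(\mu_{a,y}\,\|\,\nu)\le\frac M2+3KM+2\sum_{k,i}y_{k,i}\le(3K+2)M.
\]

Let $h_K$ be the number of hypergraphs on $[K]$. By (a), we may apply Lemma \ref{lem:var} conditionally on $\calF_{k-1}$, with $s=(3K+1)M+\log(Kh_K)$. We now restore the original labels of the modes and take a union bound over $k$ and $H$. With probability at least $1-e^{-(3K+1)M}$,
\begin{equation}\label{eq:budget}
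\sum_{i=1}^M\log\big(1+R^H_{k,i}(a,y)\big)\le C_1M\qquad\text{for all }H,\ k,\ \|a\|=1\text{ and }y\in\Delta,
\end{equation}
where $C_1$ depends only on $K$.

\underline{Step 4} (the rule). Work on the event (\ref{eq:budget}), and fix a unit vector $a$. Define $L$ by $\sqrt{\log L}=2Kh_KC_1$, and set
\[
\varphi_{k,i}(y)=\max_H\sqrt{\log\max\{1,R^H_{k,i}(a,y)/L\}} .
\]
This map is continuous. For $x\ge0$ and $\ell>0$ we have $\sqrt{\max\{x-\ell,0\}}\le x/(2\sqrt\ell)$. Taking $x=\log(1+R_{k,i}^H)$ and $\ell=\log L$, we obtain from (\ref{eq:budget}) that
\[
\sum_{k,i}\varphi_{k,i}(y)\le\frac{Kh_KC_1M}{2\sqrt{\log L}}=\frac M4 .
\]
Thus $\varphi$ is a rule.

If $y$ obeys $\varphi$, then $w_{k,i}R^H_{k,i}(a,y)\le L$ for all $H$, $k$ and $i$. Since $w_{k,i}\le1$, condition (\ref{eq:good}) holds, and so does (\ref{eq:oneH}), for every $H$ at once. In each mode at least $M/2$ units have $y_{k,i}\le1$, so that $\sum_iw_{k,i}\ge M/(2e)$. For $x=a^T\bX$, it follows from (\ref{eq:ES}) that
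\[
|\overline x(y)-a^T\theta|\le(2e)^K(2L)^{K/2}\sum_H\Big\{M^{c(H)-v(H)}\Big(\|\Sigma_H\|_{\op}+\frac{\tr\Sigma_H}M\Big)\Big\}^{1/2}.
\]
By Lemma \ref{lem:brouwer}, the same bound holds for $|\Psi(a^T\bX)-a^T\theta|$. The bound does not depend on $a$, and the theorem follows.
\end{proof}

\section{Proofs for Section \ref{sec:SE}}

\subsection{Proof of Lemma \ref{lem:dec}}
Suppose that $H\ne H'$, or that $H=H'$ and the tuples $\bi$ and $\bi'$ differ at a vertex of $H$. Then some latent variable is an argument of exactly one of $\bX^H_\bi$ and $\bX^{H'}_{\bi'}$. Integrating it out shows that the two vectors are uncorrelated. In the remaining case they are equal. All the assertions follow by expanding the covariances. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Let $b_k=\lfloor N_k/(3t)\rfloor\ge N_k/(6t)$, and let $\overline\bX$ be the array of block averages of $\bX$. For each $J$ and each choice of blocks in the modes of $J$, collect the corresponding variables $U_{J,\bi_J}$ into one latent vector. These vectors are independent. The block average of $\bX^H$ is a fixed function of the vectors with $J\in H$, and it integrates to zero in each of them. Hence $\overline\bX$ has the form (\ref{eq:ES}). By Lemma \ref{lem:dec}, the covariance of its term with hypergraph $H$ is at most $(6t)^{v(\pi)}\Sigma_\pi/N_\pi$ in the semidefinite order, where $\pi=\pi(H)$.

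Apply Theorem \ref{thm:core} with $M=t$ to each of the at most $2^{3Kt}$ cubes. With probability at least $1-e^{-t}\ge1-\alpha$,
\[
\sup_{\|a\|=1}|\Psi(a^T\overline\bX_S)-a^T\theta|\le\delta\qquad\text{for every cube }S,
\]
where $\delta^2$ is a constant multiple of the right-hand side of (\ref{eq:upper}).

On this event, consider any $m$-corruption. At most $m\le t$ blocks in each mode contain a corrupted unit, so $\overline\bY=\overline\bX$ on some large box $G_0$. Thus $D(\hat\theta,\hat G)\le D(\theta,G_0)\le\delta$. The large boxes $\hat G$ and $G_0$ contain a common cube $S$. For every unit vector $a$, both $a^T\hat\theta$ and $a^T\theta$ lie within $\delta$ of $\Psi(a^T\overline\bY_S)$. Therefore $\|\hat\theta-\theta\|\le2\delta$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}
The upper bounds follow from Theorem \ref{thm:upper} and Corollary \ref{cor:max}. The number of families $\pi$ depends only on $K$, so it suffices to prove the lower bounds one term at a time. Fix $\pi=\{J_1,\dots,J_c\}$ with $\sigma=\sigma_\pi>0$, and write $N_J=\prod_{k\in J}N_k$.

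For $0<\lambda\le n/2$, put $q_l=\lambda/N_{J_l}$. Attach to each pair $(l,\bi_{J_l})$ a Bernoulli variable $\xi_{l,\bi_{J_l}}$ with mean $q_l$, read from $U_{J_l,\bi_{J_l}}$. Call the pair \emph{marked} if this variable equals one. The variable
\[
\zeta_{l,\bi_{J_l}}=(q_l-\xi_{l,\bi_{J_l}})/\sqrt{q_l}
\]
has mean zero and variance at most one, and it equals $\sqrt{q_l}$ at unmarked pairs. The expected number of marks is at most $K\lambda$, and there are no marks with probability at least $e^{-2K\lambda}$. Whenever several variables are read from one uniform variable, we take them to be independent.

In Steps 1 and 2, let $s=m+\log(1/\alpha)$ and $\lambda=s/(16K)$. Let $\mathcal E$ be the event that there are at most $m$ marks. If $m\ge s/2$, then $\Prob(\mathcal E)\ge7/8$ by Markov's inequality. Otherwise $\Prob(\mathcal E)\ge e^{-s/8}\ge\alpha^{1/4}$. Since $\alpha\le1/10$, in both cases
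\[
\Prob(\mathcal E)\ge5\alpha .
\]
On $\mathcal E$, replacing every $\zeta_{l,\bi_{J_l}}$ by $\sqrt{q_l}$ in the arrays below is an $m$-corruption, since one unit per mark covers all the cells that change. We apply this corruption on $\mathcal E$ and leave the array unchanged otherwise.

\underline{Step 1}. Let $e_1$ be the first coordinate vector, and take $\bX_\bi=\sigma e_1\prod_{l\le c}\zeta_{l,\bi_{J_l}}$. Its mean is zero and its only term has $H=\pi$, so it belongs to both classes. On $\mathcal E$ we observe the constant array $de_1$, where
\[
d=\sigma\lambda^{c/2}N_\pi^{-1/2}.
\]
This constant array also belongs to both classes. Suppose that an estimator achieves a radius $r<d/2$. On the constant input it is within $r$ of $de_1$ with probability at least $1-\alpha$. Under the first array it therefore fails with probability at least $5\alpha(1-\alpha)>\alpha$, a contradiction. Hence both $r_2^2$ and $r_\infty^2$ are $\gtrsim\sigma^2s^c/N_\pi$.

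\underline{Step 2}. For $\theta\in\R^p$, take
\[
\bX_\bi=\theta+\sigma\bm Z_{\bi_{J_c}}\prod_{l<c}\zeta_{l,\bi_{J_l}},
\]
where the $\bm Z_{\bi_{J_c}}\sim N(0,I_p)$ are read from the $U_{J_c,\bi_{J_c}}$ independently of the marks. This array belongs to $\mathcal P_2$. Conditionally on $\mathcal E$, the data consist of repetitions of $N_{J_c}$ independent $N(\theta,\tau^2I_p)$ vectors, where $\tau^2=\sigma^2\prod_{l<c}q_l$.

In a Gaussian location model, the sample mean minimizes the largest probability of an error exceeding $r$. Thus an estimator that achieves the radius $r$ must satisfy
\[
\alpha\ge5\alpha\,\Prob\big(\tau^2\chi_p^2/N_{J_c}>r^2\big).
\]
The median of $\chi^2_p$ is of order $p$, and so $r_2^2\gtrsim\tau^2p/N_{J_c}\asymp\sigma^2s^{c-1}p/N_\pi$. Together with Step 1, this proves (i).

\underline{Step 3}. If $\log p\le s$, then Step 1 proves (ii). Suppose that $\log p>s$, so that $p\ge10$. Redefine $\lambda=(\log p)/(16K)$, and define $d$ accordingly. Let $P$ be the law of the array whose $p$ coordinates are independent copies of $\sigma\prod_{l\le c}\zeta_{l,\bi_{J_l}}$. We use no corruption.

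Let $\mathcal E_j$ be the event that coordinate $j$ has no marks. These events are independent, with a common probability $q\ge p^{-1/8}$. The law $P_j=P(\cdot\mid\mathcal E_j)$ is that of the array in which coordinate $j$ is the constant $d$. It belongs to $\mathcal P_\infty$ and has mean $de_j$. The mixture $\overline P=p^{-1}\sum_jP_j$ has density $(pq)^{-1}\sum_j1_{\mathcal E_j}$ with respect to $P$. This density has variance at most $1/(pq)\le1/4$, so the total variation distance between $P$ and $\overline P$ is at most $1/4$.

If $\tilde\theta$ achieved a radius $r<d/2$, the event $\{\|\tilde\theta\|_\infty<d/2\}$ would have probability at least $9/10$ under $P$ and at most $1/10$ under $\overline P$. This is impossible. Hence $r_\infty^2\gtrsim\sigma^2(\log p)^c/N_\pi$, which proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:two}}
Let $\delta^2=\sum_\pi t^{c(\pi)}\Sigma_\pi/N_\pi$ and $\gamma=2^{-14}$. Let $Z$ be the $Q\times Q$ matrix of block averages of $X-\theta$. Write $Z=Z'+Z''$, where $Z''$ comes from $\pi=\{\{1,2\}\}$ and $Z'$ comes from the other three terms. By Lemma \ref{lem:dec}, $\E[(Z_{ij}')^2]\lesssim\delta^2$ and $\E[(Z_{ij}'')^2]\lesssim Q\delta^2$.

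\underline{Step 1}. We show that, with probability at least $1-2e^{-Q}$, there is a box $G=G_1\times G_2$ with $|G_k^c|\le2\gamma Q$ and $\|Z_G\|_{\op}\lesssim Q\delta$. This is trivial if $\delta=0$, so assume that $\delta>0$.

Let $\calF_1$ be generated by the row variables. The variables
\[
a_i=\E[(Z_{i1}')^2+(Z_{i1}'')^2/Q\mid\calF_1]
\]
are i.i.d.\ with mean at most $C\delta^2$, where $C$ is universal. Let $G_1=\{i:a_i\le L\delta^2\}$. For a large enough universal $L$,
\[
\Prob(|G_1^c|>\gamma Q)\le2^Q(C/L)^{\gamma Q}\le e^{-Q}.
\]

Given $\calF_1$, the columns $x_j=(Z_{ij})_{i\in G_1}$ are i.i.d. Each $Z_{ij}''$ integrates to zero in the cell-level variables of its own block. The conditional second moment matrix $\Omega$ of $x_j$ is therefore the sum of a positive semidefinite matrix with trace at most $LQ\delta^2$ and a diagonal matrix with entries at most $LQ\delta^2$. Hence
\[
\|\Omega\|_{\op}+\tr\Omega/Q\le\omega^2:=4LQ\delta^2 .
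\]

Apply Lemma \ref{lem:var} conditionally on $\calF_1$, with $M=s=Q$, $A_j(z)=(x_j^Tz)^2$ and $\nu=N(0,I/Q)$. For a positive semidefinite matrix $\varrho$ of trace one, the measure $\mu=N(0,\varrho+I/Q)$ satisfies $\KL(\mu\|\nu)\le Q/2$, $\mu(V)\le\omega^2$ and $\mu(A_j)\ge x_j^T\varrho x_j$. With probability at least $1-e^{-Q}$, we thus have
\[
\sum_j\log(1+x_j^T\varrho x_j/\omega^2)\lesssim Q\qquad\text{for all such }\varrho .
\]
For a large enough universal $L'$, it follows that for each $\varrho$ at most $\gamma Q$ indices satisfy $x_j^T\varrho x_j>L'\omega^2$. Let $\mathcal W=\{w\in[0,1]^Q:\sum_jw_j\ge(1-\gamma)Q\}$. By von Neumann's minimax theorem,
\[
\min_{w\in\mathcal W}\Big\|\sum_jw_jx_jx_j^T\Big\|_{\op}=\max_\varrho\min_{w\in\mathcal W}\sum_jw_j\,x_j^T\varrho x_j\le L'\omega^2Q .
\]
Take a minimizer $w$, and let $G_2=\{j:w_j\ge1/2\}$. Then $|G_2^c|\le2\gamma Q$ and $\|Z_G\|_{\op}^2\le2L'\omega^2Q\lesssim Q^2\delta^2$.

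\underline{Step 2}. Condition on the latent variables and the corruption, and suppose that the event of Step 1 holds. Remove from $G$ the blocks that contain corrupted units. Since $m\le\gamma Q$, the sets $B_k=G_k^c$ now have at most $3\gamma Q$ elements each. The matrix $W=\overline Y-\theta\bm 1\bm 1^T$ satisfies $\|W_G\|_{\op}\le\Lambda$ for some $\Lambda\lesssim Q\delta$.

Every visited box $S$ has sides at least $3Q/4$, so $S\cap G$ has sides at least $Q/2$. Restricting to $S\cap G$ gives
\begin{equation}\label{eq:cert}
|\vartheta_S-\theta|\,Q/2\le\lambda(S)+\Lambda,\qquad\text{and hence}\qquad\|W_S\|_{\op}\le3\lambda(S)+2\Lambda .
\end{equation}

Suppose that $\lambda(S)>2\Lambda$, so that $\|W_S\|_{\op}\le4\lambda(S)$. Split $W_S$ into its part on $G$, its part in the rows $B_1$, and its remaining part in the columns $B_2$. The maximizer $\Phi$ in (\ref{eq:dual}) has entries that sum to zero. By the Cauchy--Schwarz inequality,
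\[
\lambda(S)=\langle\Phi,W_S\rangle\le\Lambda+4\lambda(S)\big(\sqrt{q_1(B_1)}+\sqrt{q_2(B_2)}\big).
\]
It follows that $\max_kq_k(B_k)\ge1/256$.

Thus, until a box with $\lambda(S)\le2\Lambda$ is visited, each of the $Q/4$ steps deletes an element of $B_1$ or $B_2$ with conditional probability at least $1/256$. There are at most $6\gamma Q\le Q/2048$ such elements, and a binomial variable with these parameters has mean $Q/1024$. By Chernoff's bound, such a box is visited except with probability $e^{-Q/8192}=e^{-4t}$. In that case the returned box also has $\lambda(S)\le2\Lambda$, and (\ref{eq:cert}) gives $|\vartheta_S-\theta|\le6\Lambda/Q\lesssim\delta$. The total failure probability is at most $2e^{-Q}+e^{-4t}\le e^{-t}\le\alpha$. The assertion for general $p$ follows by a union bound. \qed

\section{Proofs for Section \ref{sec:JE}}

\subsection{Proof of Theorem \ref{thm:JE}}
On the product of $K$ disjoint groups, distinct pairs $(J,\bi_J)$ give distinct sets $\{i_k:k\in J\}$. The retained cells therefore follow the model (\ref{eq:model}), with the same $\mathfrak g$ and with $N_k=\lfloor n/K\rfloor$. Each mode has at most $m$ corrupted units. This proves the upper bounds.

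For the lower bounds, use the constructions in the proof of Theorem \ref{thm:minimax}, with $N_J=n^{|J|}$ and with the variables $\xi$ and $\bm Z$ attached to the sets $\{i_k:k\in J_l\}$. The functions $\mathfrak g$ are unchanged, so the arrays belong to the required classes. There are $\binom n{|J_l|}\le N_{J_l}$ such sets. Hence the expected number of marks is still at most $K\lambda$, and the probability of no marks is still at least $e^{-2K\lambda}$. One corrupted unit again covers each mark. In Step 2 there are at most $N_{J_c}$ independent Gaussian vectors, which can only increase the error. The three steps therefore give the same lower bounds. \qed

\section{Proofs for Section \ref{sec:app}}

\subsection{Proof of Proposition \ref{prop:motif}}
For $e=\{k,l\}\in E$, write $A_e=\rho f_e+\eta_e$ with $f_e=f(U_k,U_l)$. Given the node variables, the $\eta_e$ are independent, with mean zero and variance at most $\rho f_e$. Expand
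\[
\prod_{e\in E}A_e=\sum_{E'\subset E}X^{E'},\qquad X^{E'}=\prod_{e\in E'}\eta_e\prod_{e\in E\setminus E'}\rho f_e .
\]
The variable $X^{E'}$ integrates to zero in $U_e$ for each $e\in E'$, and it involves no other variable attached to more than one node. It is therefore the sum of the terms $X^H$ whose edges other than singletons are exactly $E'$, together with $\theta_F$ when $E'=\varnothing$. The variances of these terms add up to at most $\E[(X^{E'})^2]\le B\rho^{2|E|-|E'|}$. Each such $H$ has $v(H)-c(H)=r(E')$ and $c(H)\ge1$, so that
\[
t^{c(H)}n^{-v(H)}\le(t/n)\,n^{-r(E')}.
\]
The result follows from Theorem \ref{thm:JE}. \qed

\subsection{Proof of Proposition \ref{prop:density}}
We have $|\E[X_{12}^\ell\mid U_1,U_2]|\le B\|\kappa\|_{L^1}$ and $\E[(X_{12}^\ell)^2]\le B\|\kappa\|_{L^2}^2/h$. In the notation of Example \ref{ex:two}, the first bound controls $\sigma_1$, $\sigma_2$ and $\sigma_{1|2}$, and the second controls $\sigma_{12}^2$. Since $t\le n$, the result follows from Theorems \ref{thm:two} and \ref{thm:JE}. \qed

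\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2022)]{AJKSZ}
Acharya, J., A. Jain, G. Kamath, A. T. Suresh, and H. Zhang (2022). Robust estimation for random graphs. \emph{Conference on Learning Theory}. arXiv:2111.05320.

\bibitem[Aliakbarpour et~al.(2026)]{ABLY}
Aliakbarpour, M., V. Braverman, Y. Liu, and J. Yin (2026). High-dimensional robust mean estimation with untrusted batches. arXiv:2602.20698.

\bibitem[Bickel et~al.(2011)]{BCL}
Bickel, P. J., A. Chen, and E. Levina (2011). The method of moments and degree distributions for network models. \emph{Annals of Statistics} 39.

\bibitem[Catoni(2012)]{Catoni}
Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 48.

\bibitem[Catoni and Giulini(2017)]{CG}
Catoni, O. and I. Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

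\bibitem[Chen et~al.(2024)]{CDHS}
Chen, H., J. Ding, Y. Hua, and D. Steurer (2024). Private edge density estimation for random graphs: optimal, efficient and robust. \emph{Advances in Neural Information Processing Systems}.

\bibitem[Chen et~al.(2025)]{CDHT}
Chen, H., J. Ding, Y. Hua, and S. Tiegel (2025). Improved robust estimation for Erd\H{o}s--R\'enyi graphs: the sparse regime and optimal breakdown point. arXiv:2503.03923.

\bibitem[Chen and Chiang(2026)]{CC}
Chen, K. and H. D. Chiang (2026). Cross-fitting-free debiased machine learning with multiway dependence. arXiv:2602.11333.

\bibitem[Chiang(2025)]{Chiang}
Chiang, H. D. (2025). Maximal inequalities for separately exchangeable empirical processes. arXiv:2502.11432.

\bibitem[Chiang, Kato and Sasaki(2023)]{CKS}
Chiang, H. D., K. Kato, and Y. Sasaki (2023). Inference for high-dimensional exchangeable arrays. \emph{Journal of the American Statistical Association} 118. arXiv:2009.05150.

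\bibitem[Depersin and Lecu\'e(2022)]{DL}
Depersin, J. and G. Lecu\'e (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Annals of Statistics} 50.

\bibitem[Devroye et~al.(2016)]{DLLO}
Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira (2016). Sub-Gaussian mean estimators. \emph{Annals of Statistics} 44.

\bibitem[Hopkins et~al.(2020)]{HLZ}
Hopkins, S. B., J. Li, and F. Zhang (2020). Robust and heavy-tailed mean estimation made simple, via regret minimization. \emph{Advances in Neural Information Processing Systems}.

\bibitem[Janson(1997)]{Janson}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Janson and Nowicki(1991)]{JN}
Janson, S. and K. Nowicki (1991). The asymptotic distributions of generalized $U$-statistics with applications to random graphs. \emph{Probability Theory and Related Fields} 90.

\bibitem[Joly and Lugosi(2016)]{JL}
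Joly, E. and G. Lugosi (2016). Robust estimation of $U$-statistics. \emph{Stochastic Processes and their Applications} 126. arXiv:1504.04580.

\bibitem[Kallenberg(2005)]{Kallenberg}
Kallenberg, O. (2005). \emph{Probabilistic Symmetries and Invariance Principles}. Springer.

\bibitem[Laforgue et~al.(2021)]{LSC}
Laforgue, P., G. Staerman, and S. Cl\'emen\c{c}on (2021). Generalization bounds in the presence of outliers: a median-of-means study. \emph{International Conference on Machine Learning}. arXiv:2006.05240.

\bibitem[Lugosi and Mendelson(2019)]{LM19}
Lugosi, G. and S. Mendelson (2019). Sub-Gaussian estimators of the mean of a random vector. \emph{Annals of Statistics} 47.

\bibitem[Lugosi and Mendelson(2021)]{LM21}
Lugosi, G. and S. Mendelson (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Annals of Statistics} 49.

\bibitem[Maleki et~al.(2026)]{Maleki}
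Maleki, A., S. Sen, S. Balakrishnan, et al. (2026). High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076.

\bibitem[Minsker and Wei(2020)]{MW}
Minsker, S. and X. Wei (2020). Robust modifications of $U$-statistics and applications to covariance estimation problems. \emph{Bernoulli} 26. arXiv:1801.05565.

\bibitem[Qiao and Valiant(2018)]{QV}
Qiao, M. and G. Valiant (2018). Learning discrete distributions from untrusted batches. \emph{Innovations in Theoretical Computer Science}.

\bibitem[Steinhardt et~al.(2018)]{SCV}
Steinhardt, J., M. Charikar, and G. Valiant (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{Innovations in Theoretical Computer Science}.

\bibitem[Zhivotovskiy(2024)]{Zh}
Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electronic Journal of Probability} 29.

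\end{thebibliography}

\end{document}
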